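# Status Updates with Priorities in Long Multi-Hop Networks: Age Region and Asymptotic Lexicographic Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we study the routing and scheduling of prioritized status update streams in a network of non-interfering exponential servers. For one server and arrivals synchronized within each class, Maatouk, Sun, Ephremides and Assaad found a *lex-age-optimal* policy, which minimizes all symmetric non-decreasing age penalties class by class. We show that such a policy can fail to exist with two streams and two hops. We then solve the problem to first order in large networks. Each link is a chain of $\Theta(n)$ hops, each class has $\Theta(n)$ streams with common endpoints and an acyclic network of permitted routes, and the sources always hold packets of age $o(n)$. As $n\to\infty$, we (i) characterize the achievable age distributions and attain them with a deadline policy that uses no end-to-end feedback; (ii) give a necessary and sufficient condition for an asymptotically lex-age-optimal policy to exist, and compute its ages; and (iii) prove that this condition holds for all link parameters and class sizes if, and only if, the route network of every class is series-parallel. For example, the minimum average age of $J=\lceil\gamma n\rceil$ streams on a line of $n$ hops of rate $\mu$ is $(n+\frac43\sqrt{nJ}+\frac J2)/\mu+o(n)$.

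## I. Introduction

Monitoring and control applications depend on fresh information about remote processes. Freshness is commonly measured by the Age of Information (**AoI**), the time since the newest delivered update was generated [1], [2]. When synchronized streams share one exponential server, serving the freshest packet of the stalest stream minimizes every symmetric non-decreasing penalty of the ages [3], [4].

Streams often differ in importance. Adapting an idea of Hajek and Seri [6], Maatouk, Sun, Ephremides and Assaad [5] called a policy lex-age-optimal if it is optimal for the first class, optimal for the second class among the policies optimal for the first, and so on. They constructed such a policy for one exponential server. Their proof is an induction over the classes, and each step identifies *all* policies that are optimal for the classes already treated.

Much less is known when updates are relayed. For a single stream and exponential servers, preemptive Last-Generated, First-Served scheduling is optimal in any topology [7]. The case of several streams was posed as a research direction in [3]. A slotted system with one relay was studied in [8]. For general wireless networks, the authors of [9] optimized over stationary randomized policies on fixed routes, showed that these can be far from optimal, and proposed heuristics. To our knowledge, the smallest ages that many streams can attain over many hops were not known to first order, even for one class on a line. Our contributions are the following.

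- We show that exact lex-age-optimality already fails on two hops (Proposition 1). We therefore consider frequently sampled streams in networks of long chains, with the numbers of streams and hops growing proportionally. In this regime, the transit time and the time between updates of a stream are of the same order.
- We determine the limiting age region for any topology in which each class has one source, one destination and an acyclic route network (Theorem 1). The converse allows centralized control, preemption and replication.
- We determine exactly when an asymptotically lex-age-optimal policy exists, and obtain its age distributions from a sequence of convex flow problems (Theorem 2). Existence for all parameters is equivalent to every route network being series-parallel (Theorem 3). This covers fixed routes in any topology.
- On a line, we obtain the ages of all classes in closed form. With equal class sizes, the limiting maximum age of class $i$ grows as $i^4$ (Corollary 3).

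We rely on several existing ideas. The inductive strategy comes from [5], and the achievable-region viewpoint from [10]. The limit law of a long tandem queue is due to Rost [11]; see also [12]. The min-plus description of tandem queues [13] and the demand criterion for deadline scheduling [14] are standard. Our converse uses the time-shifted cuts of Ford and Fulkerson [15]. The special role of series-parallel graphs is known for convex flows [16], [17] and for earliest arrival flows [18], the closest deterministic analogue of Theorem 3.

Section II describes the model, and Section III presents the results. Section IV evaluates them on examples, and Section V concludes. The proofs are in the appendices.

## II. System Model

### A. Notations and Definitions

We write $x^+=\max\{x,0\}$, and $x^{[j]}$ for the $j$-th largest entry of a vector $\boldsymbol x$.

A *two-terminal network* is an acyclic directed graph in which every link lies on a path from a given source to a given destination. Such a path is a *route*. A *flow* $f=(f_e)$ is a non-negative vector that is conserved at all other nodes, or equivalently a non-negative combination of routes. Its value is denoted by $|f|$.

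**Definition 1.** *Series-Parallel Networks*: A two-terminal network is series-parallel if it is a single link, or is obtained by joining two series-parallel networks in series or in parallel.

Our processes depend on a scale parameter $n$, which is usually suppressed. Let
$$\langle X\rangle=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[X(t)]\,dt .$$

**Definition 2.** *Asymptotic Ordering*: We write $X(t)\lesssim Y(t)$ if $\langle (X-Y)^+\rangle\to0$ as $n\to\infty$. We write $X(t)\approx Y(t)$ if this holds in both directions.

These relations are transitive, can be added, and are unaffected by a fixed time shift. If $X\lesssim c+\varepsilon$ for every $\varepsilon>0$, then $X\lesssim c$.

### B. Queuing Model

Let $G=(V,E)$ be a fixed finite directed graph. Link $e$ is a chain of $\lceil \ell_en\rceil$ hops, where $\ell_e>0$. Each hop has an infinite buffer and its own exponential server of rate $\mu_e>0$. Equivalently, each hop has an independent Poisson clock of rate $\mu_e$, and each ring moves the packet in service, if any, across the hop.

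There are $I$ classes, indexed in decreasing order of priority. Class $i$ has $J_i=\lceil\gamma_in\rceil$ streams, where $\gamma_i>0$. They go from $s_i$ to $d_i\ne s_i$ within a two-terminal network $G_i\subseteq G$, the *route network* of the class. The route networks may overlap arbitrarily, and their union may contain cycles.

The system starts at time $0$ with all ages equal to zero. The packet generation and arrival times are given, and need not be synchronized or in order. We assume only that, for some $g_n=o(n)$ and at every time $t\ge0$, each stream has a packet at its source that was generated no earlier than $t-g_n$.

A *policy* specifies a causal routing and scheduling rule for each $n$. It may be centralized and randomized, and it may idle, preempt, reorder, copy and drop packets. Packets cannot be merged or coded. We denote the set of policies by $\Pi$, and run all policies on the same clocks.

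Unless stated otherwise, **times and ages are measured in units of $n$**. The clocks of link $e$ then have rate $n\mu_e$.

### C. Age Profiles and Penalty Functions

Let $\Delta^{i,j}_\pi(t)$ be the age of stream $j$ of class $i$ at $d_i$ under policy $\pi$, and let $\boldsymbol\Delta^i_\pi(t)$ be the age vector of the class. Its *age profile* is
$$F^i_\pi(t,a)=\frac1n\,\#\{j:\Delta^{i,j}_\pi(t)\le a\}.$$
The inequality $F^i_P(t,\cdot)\ge F^i_\pi(t,\cdot)$ holds exactly when the sorted age vector of $P$ is entrywise at most that of $\pi$. It is therefore equivalent to $p(\boldsymbol\Delta^i_P(t))\le p(\boldsymbol\Delta^i_\pi(t))$ for all symmetric non-decreasing penalty functions $p$.

## III. Multi-class Multi-hop Scheduling

### A. Lexicographic Optimality in Networks

In [5], level 1 lex-age-optimality means minimizing every symmetric non-decreasing penalty process of class 1 in the stochastic order. One relay is enough to make this impossible.

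**Proposition 1.** *Let two streams of one class share a line of two exponential hops. Suppose that both generate packets at the unscaled times $1,2,3$, and that these packets are immediately available. Then no causal policy is level 1 lex-age-optimal in the sense of [5].*

*Proof:* See Appendix E. ∎

We therefore require the ordering of the sorted age vectors only up to a vanishing fraction of the streams and of the time.

**Definition 3.** *Asymptotic Lex-age-optimality*: Let $\Pi^0=\Pi$. For $k=1,\dots,I$, let $\Pi^k$ be the set of $P\in\Pi^{k-1}$ such that
$$F^k_\pi(t,a)\lesssim F^k_P(t,a)\quad\text{for all }\pi\in\Pi^{k-1}\text{ and }a\ge0 .$$
The members of $\Pi^I$ are called asymptotically lex-age-optimal.

### B. The Age Region

For $\theta\ge0$, define
$$\Phi_e(\theta)=\Big(\big(\sqrt{\mu_e\theta}-\sqrt{\ell_e}\big)^+\Big)^2 .$$
To first order, $n\Phi_e(\theta)$ is the largest number of packets that can cross all of link $e$ within a window of length $\theta$.

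**Definition 4.** *Trips and Plans*: A trip of class $i$ consists of a route $R$ of $G_i$ and delays $w_e\ge0$ for $e\in R$. Its total delay is $w=\sum_{e\in R}w_e$. Given finite measures $\nu_i$ on the trips of each class, let
$$H^i_e(\theta)=\int_{\{e\in R\}}(\theta-w_e)^+\,d\nu_i .$$
We call $\nu=(\nu_1,\dots,\nu_I)$ a plan if
$$\sum_{i}H^i_e(\theta)\le\Phi_e(\theta)\quad\text{for all }e\in E,\ \theta\ge0. \tag{1}$$
The profile of class $i$ under the plan is
$$F^i_\nu(a)=\min\Big\{\gamma_i,\int(a-w)^+\,d\nu_i\Big\}.$$

A plan specifies the rate at which packets make each trip. The following policy implements it.

**Definition 5.** *Lane-based Earliest Deadline First (**L-EDF**)*: Given a plan $\nu$, an integer $K$ and a frame length $\Lambda$, the policy operates as follows.

- *Lanes.* Discard the trips with $w>K$, and replace each $w_e$ by $(\lceil Kw_e\rceil+1)/K$. Each resulting trip $q$ of positive mass $\rho_q$ is a lane. Denote its link delays by $w_{q,e}$ and their sum by $w_q$. A class without lanes is not served.
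- *Assignment of streams.* Define $\bar a_i$ by $\sum_q\rho_q(\bar a_i-w_q)^+=\gamma_i$, where the sum runs over the lanes of class $i$. Delete those with $w_q\ge\bar a_i$. Divide the streams of the class among the remaining lanes so that lane $q$ receives $n\rho_q(\bar a_i-w_q)$ streams, rounded up or down.
- *Injection.* At the start of each frame, drop all packets in transit. At the times $r/(n\rho_q)$ of the frame, $r=1,2,\dots$, lane $q$ takes its next stream in cyclic order and injects a copy of that stream's freshest packet.
- *Service.* A packet follows the route of its lane. Its deadline on link $e$ is its injection time plus the lane's delays up to and including $e$. Every hop of $e$ preemptively serves the packet with the earliest such deadline.

**Theorem 1** (Age Region). *In the model of Section II, the following hold.*

1. *For every plan $\nu$, there are parameters $K(n)$ and $\Lambda(n)$ for which the L-EDF policy $P$ satisfies $F^i_P(t,a)\gtrsim F^i_\nu(a)$ for all $i$ and $a$. Moreover, $\Delta^{i,[1]}_P(t)\lesssim a$ whenever $F^i_\nu(a)=\gamma_i$.*
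2. *For every policy $\pi$, there is a plan $\nu$ such that, for all $i$ and $a$,*
$$\liminf_{n\to\infty}\ \liminf_{T\to\infty}\frac1T\int_0^T\mathbb E[F^i_\pi(t,a)]\,dt\le F^i_\nu(a).$$

*Proof:* For the first part, we show that (1) lets L-EDF meet all its deadlines in most frames. For the second, we take a limit of the empirical measures of the trips made under $\pi$. See Appendix A. ∎

### C. Lex-Age-Optimal Policies

For $0\le x<\mu_e$, let
$$L_e(x)=\frac{\ell_ex}{\mu_e-x},\qquad L_e'(x)=\frac{\ell_e\mu_e}{(\mu_e-x)^2}.$$
This is the usual link cost in minimum-delay routing [19]. It appears here because
$$\Phi_e(\theta)=\max_{0\le x<\mu_e}\,[\theta x-L_e(x)]. \tag{2}$$
When $\theta=L'_e(x)$, the maximum is attained at $x$, and $\Phi_e'(\theta)=x$.

We define load vectors $b^i$ recursively, starting from $b^0=0$. Let
$$\Psi_i(a)=\max_f\Big\{a|f|-\sum_{e}\big[L_e(b^{i-1}_e+f_e)-L_e(b^{i-1}_e)\big]\Big\}, \tag{3}$$
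where $f$ ranges over the flows of $G_i$ with $b_e^{i-1}+f_e<\mu_e$. Each $L_e$ is strictly convex and diverges at $\mu_e$, so there is a unique maximizer $f^i(a)$. The function $\Psi_i$ is finite, convex, non-decreasing and unbounded, with $\Psi_i(0)=0$. We can therefore define $a_i$ and $b^i$ by
$$\Psi_i(a_i)=\gamma_i,\qquad b^i=b^{i-1}+f^i(a_i).$$

**Definition 6.** *Nested Classes*: Class $i$ is nested if $f^i_e(a)$ is non-decreasing in $a\in[0,a_i]$ for every link $e$.

**Theorem 2** (Asymptotic Lex-age-optimality). *In the model of Section II, the set $\Pi^k$ is non-empty if, and only if, classes $1,\dots,k$ are nested. In that case, $\pi\in\Pi^k$ if, and only if,*
$$F^i_\pi(t,a)\approx\min\{\gamma_i,\Psi_i(a)\}\quad\text{for all }i\le k,\ a\ge0,$$
*and $\Pi^k$ contains an L-EDF policy $P$ with $\Delta^{i,[1]}_P(t)\lesssim a_i$ for all $i\le k$.*

*Proof:* We use induction over the classes. The main step identifies the service that *every* policy optimal for the first $i$ classes must give them. In a long enough window, they consume at least the part of $\Phi_e$ below its tangent of slope $b^i_e$. The next class can use only the gap between the curve and this tangent. See Appendix B. ∎

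**Theorem 3** (Topological Characterization). *Fix $G$ and the route networks $G_1,\dots,G_I$. An asymptotically lex-age-optimal policy exists for every choice of the parameters $\ell_e,\mu_e,\gamma_i$ if, and only if, every $G_i$ is series-parallel.*

*Proof:* See Appendix C. ∎

Note that the way in which the route networks overlap plays no role. The following three corollaries are proved in Appendix D. The first shows that the maximum ages have a lexicographic optimum even when the classes are not nested.

**Corollary 1** (Maximum Age). *For arbitrary route networks, some L-EDF policy satisfies $\Delta^{i,[1]}_P(t)\lesssim a_i$ for all $i$. Conversely, if a policy satisfies $\Delta^{k,[1]}_\pi(t)\lesssim a_k$ for all $k<i$, then $\Delta^{i,[1]}_\pi(t)\gtrsim a_i$.*

**Corollary 2** (Penalty Functions). *Suppose that all classes are nested, and let $P\in\Pi^I$ be the L-EDF policy of Theorem 2. For every $i$ and $\pi\in\Pi^{i-1}$, we have $p_t(\boldsymbol\Delta^i_P(t))\lesssim p_t(\boldsymbol\Delta^i_\pi(t))$ when $p_t$ is any of the following:*

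- *the maximum age;*
- *the fraction of streams whose age exceeds a fixed threshold;*
- *a symmetric non-decreasing function with $|p_t(\boldsymbol x)-p_t(\boldsymbol y)|\le\frac C{J_i}\sum_j|x^j-y^j|$, where $C$ does not depend on $t$ or $n$. This includes the average age.*

**Corollary 3** (Line Networks). *Let all classes share a line of $n$ hops of rate $\mu$, and define*
$$r_0=1,\qquad r_i=r_{i-1}+\sqrt{\gamma_ir_{i-1}}.$$
*There is an asymptotically lex-age-optimal L-EDF policy $P$ with*
$$\Delta^{i,[1]}_P(t)\approx\frac{r_i^2}{\mu},\qquad 
\frac1{J_i}\sum_j\Delta^{i,j}_P(t)\approx\frac1\mu\Big(r_{i-1}^2+\frac43r_{i-1}^{3/2}\sqrt{\gamma_i}+\frac{r_{i-1}\gamma_i}2\Big).$$
*If $\gamma_i=\gamma$ for all $i$, then $r_i^2\sim\gamma^2i^4/16$ as $i\to\infty$.*

In the original time units, the optimal maximum and average ages of class 1 are thus, up to $o(n)$,
$$\frac{(\sqrt n+\sqrt{J_1})^2}{\mu}\qquad\text{and}\qquad\frac{n+\frac43\sqrt{nJ_1}+\frac12J_1}{\mu}.$$

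## IV. Numerical Results

The values in this section are evaluated from the limiting formulas. Consider four classes of $n$ streams each on a line of $n$ hops with $\mu=1$. Ages are in units of $n$.

| Class $i$ | Cumulative load $b^i$ | Support of the age distribution | Average age |
|---|---|---|---|
| 1 | 0.500 | [1.00, 4.00] | 2.83 |
| 2 | 0.707 | [4.00, 11.66] | 8.77 |
| 3 | 0.810 | [11.66, 27.69] | 21.78 |
| 4 | 0.868 | [27.69, 57.09] | 46.41 |

We make three observations.

- Class 1 uses only half of the service rate, although it always has fresh packets. Every lower class therefore keeps an age of order $n$.
- It pays to give different delays to streams of the same class. Suppose that the plan of class 1 has a single trip, of mass $\rho$. Then (1) and (2) force $w\ge1/(1-\rho)$, and the profile of the plan is uniform on $[w,w+1/\rho]$. The best average is $2.91$, with maximum $4.12$. The best maximum is $4$, with average $3$. The optimal policy attains $2.83$ and $4$ together.
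- One bridge link can destroy optimality. In the five-link network of Appendix C, a single class with $\gamma_1\ge28/9$ is not nested, so $\Pi^1$ is empty.

## V. Conclusion

We have determined the first-order age region of many prioritized streams in networks of long exponential chains. An asymptotically lex-age-optimal policy exists exactly when the optimal flows of (3) are nested, and series-parallel route networks are exactly those that guarantee it. We have not obtained convergence rates. Interference, general service times, sampling periods of order $n$, and classes whose streams have different endpoints are outside our results.

## Appendix A: Proof of Theorem 1

**• Preliminaries.** Almost surely, no ring coincides with another ring, a generation time or an L-EDF injection time. We work on this event. For a link $e$ with $m$ hops, let $C_h(s,t)$ count the rings of hop $h$ in $(s,t]$, and define
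$$N_e(s,t)=\min_{s=t_0\le t_1\le\dots\le t_m=t}\ \sum_{h=1}^mC_h(t_{h-1},t_h).$$

**Lemma 1** (Capacity of a Chain).

1. *Under any policy, at most $N_e(s,t)$ packets cross all of $e$ using only rings in $(s,t]$.*
2. *Let a set of packets enter $e$ with counting function $A$, where $A(0)=0$ and no entry coincides with a ring of $e$. Suppose that these packets are neither copied nor dropped, and that each hop serves one of them whenever it holds one. Then the number that have left $e$ by time $t$ is $\min_{0\le s\le t}[A(s)+N_e(s,t)]$.*
3. *For fixed $\Lambda$, $\sup_{0\le s\le t\le\Lambda}|N_e(s,t)/n-\Phi_e(t-s)|\to0$ in probability. For fixed $\theta$, $N_e(0,\theta)/n\to\Phi_e(\theta)$ in $L^1$.*

*Proof:* See Appendix F. ∎

For each delivered packet of class $i$, follow the copy that reaches $d_i$ first. It travels along a route $R$. Let $\tau(s_i)$ be its generation time, and let $\tau(v)$ be its arrival time at any later node $v$ of $R$. Its trip has the delays $w_e=\tau(v)-\tau(u)$ for $e=(u,v)\in R$.

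Let $M^i_e(s,t)$ be $1/n$ times the number of these packets with $e=(u,v)\in R$, $\tau(u)\ge s$ and $\tau(v)\le t$. Put $M_e^{\le i}=\sum_{k\le i}M^k_e$. By Lemma 1 and the stationarity of the clocks,
$$M^{\le i}_e(t,t+\theta)\le N_e(t,t+\theta)/n\approx\Phi_e(\theta). \tag{4}$$

**• Part 1: Achievability.** Fix $K$, and fix $\Lambda\ge K(\bar a_i+2)^2$ for all served classes. Let $Q$ be the number of lanes. Rounding increases each link delay by between $1/K$ and $2/K$, so (1) gives
$$\sum_{q\text{ using }e}\rho_q(\theta-w_{q,e})^+\le\Phi_e(\theta-1/K),\qquad\theta\ge1/K. \tag{5}$$
Since $\Phi_e(\ell_e/\mu_e)=0$, this implies $w_{q,e}\ge\ell_e/\mu_e+1/K$.

Let $\kappa=\min_e\Phi_e(\ell_e/\mu_e+1/K)>0$. Call a frame *good* if $N_e(s,t)/n\ge\Phi_e(t-s)-\kappa/2$ for all $e$ and all $s\le t$ in the frame. Frames are good independently of each other. By Lemma 1, the probability $\beta_n$ of a bad frame tends to zero. Below, $n$ is large and time is counted from the start of the frame.

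*Step 1: No deadline is missed during a good frame.* Suppose otherwise. Let $t\le\Lambda$ be the earliest missed deadline, and let $e$ be its link. Let $S$ be the set of packets of the frame whose deadline on $e$ is at most $t$.

Define the *release time* of a packet of $S$ in lane $q$ as its deadline on $e$ minus $w_{q,e}$. This is either its injection time or its deadline on the preceding link, and it is smaller than $t$. Hence every packet of $S$ enters $e$ by its release time.

The packets of $S$ take precedence over all others on $e$. By part 2 of Lemma 1, there is an $s\le t$ such that more than $N_e(s,t)$ of them enter $e$ after $s$. These packets are released after $s$ and have deadlines at most $t$. There is at least one, so $\theta=t-s>\ell_e/\mu_e+1/K$.

Lane $q$ contributes at most $n\rho_q(\theta-w_{q,e})^++1$ such packets. By (5) and the convexity of $\Phi_e$,
$$N_e(s,t)/n<\Phi_e(\theta-1/K)+Q/n\le\Phi_e(\theta)-\kappa+Q/n .$$
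This contradicts goodness once $Q/n\le\kappa/2$.

*Step 2: Ages in a good frame.* Let $q$ be a lane of class $i$, and let $t\in[\bar a_i+1,\Lambda]$. Every packet that the lane injected by time $t-w_q$ has been delivered. For large $n$, these packets include a full cycle of its streams. The stream of the $r$-th most recent one has age at most
$$w_q+\frac r{n\rho_q}+\frac{g_n}n .$$
Consequently, uniformly in $a$ and in these $t$,
$$\Delta^{i,[1]}_P(t)\le\bar a_i+o(1),\qquad F^i_P(t,a)\ge\min\Big\{\gamma_i,\sum_q\rho_q(a-w_q)^+\Big\}-o(1).$$
The minimum is the same whether or not the deleted lanes are included in the sum.

Rounding increases total delays by at most $\delta=2|E|/K$. For $a\le K$, the minimum is therefore at least $F^i_\nu(a)-\delta\|\nu_i\|$, where $\|\nu_i\|$ is the total mass. If also $F^i_\nu(a)=\gamma_i$, then $\bar a_i\le a+\delta$. An unserved class has $F_\nu^i(a)=0$ for $a\le K$, and needs no bound.

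*Step 3: Time averages.* At time $t$ of any frame, the maximum age of a served class $i$ is at most $\bar a_i+1+t+\Lambda Z$. Here $Z$ is the number of consecutive bad frames immediately before this one, and $\mathbb E[Z]\le\beta_n/(1-\beta_n)\to0$. Together with Step 2, this gives, uniformly in $a\le K$,
$$\big\langle(F^i_\nu(a)-F^i_P(t,a))^+\big\rangle\le\delta\|\nu_i\|+\frac{\gamma_i(\bar a_i+1)}\Lambda+o(1),$$
$$\big\langle(\Delta^{i,[1]}_P(t)-\bar a_i)^+\big\rangle\le\frac{(\bar a_i+2)^2}{\Lambda}+o(1).$$
Thus there is an $n_K$ such that both quantities are at most $c/K$ for $n\ge n_K$, with $c$ independent of $K$. Choosing $K(n)\to\infty$ so slowly that $n\ge n_{K(n)}$ for all large $n$ proves Part 1.

**• Part 2: Converse.** Let $\nu_i^{n,T}$ be $1/(nT)$ times the expected counting measure of the trips of class $i$ completed by time $T$. Each delivery uses a ring of the last hop of a link, so the mass of this measure is at most $\sum_e\mu_e$.

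A packet that uses $e$ is counted in $M^i_e(s,s+\theta)$ for a set of times $s$ of length $(\theta-w_e)^+$. If it is delivered by $T$, this set lies in $[-\theta,T]$. Hence
$$\int_{\{e\in R\}}(\theta-w_e)^+d\nu^{n,T}_i\le\frac1T\int_0^T\mathbb E[M^i_e(s,s+\theta)]\,ds+O(1/T). \tag{6}$$
At a time $t>a$, every stream of age at most $a$ has a packet with $\tau(s_i)\ge t-a$ and $\tau(d_i)\le t$. A given packet has this property for a set of times of length $(a-w)^+$. Hence
$$\frac1T\int_0^T\mathbb E[F^i_\pi(t,a)]\,dt\le\int(a-w)^+d\nu^{n,T}_i+O(1/T). \tag{7}$$

Take vague subsequential limits, first as $T\to\infty$ and then as $n\to\infty$, and call the result $\nu$. The integrand on the left of (6) is continuous and non-negative, so its integral cannot increase in the limit. Summing (6) over $i$ and using (4) shows that $\nu$ is a plan.

The integrand $(a-w)^+$ is continuous with compact support, so its integral converges. With (7) and $F^i_\pi\le J_i/n\to\gamma_i$, this proves Part 2. For later use, (6) also gives
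$$H^i_e(\theta)\le\limsup_{n\to\infty}\,\langle M^i_e(t,t+\theta)\rangle. \tag{8}$$
∎

## Appendix B: Proof of Theorem 2

**• Preliminaries.** Fix a class $i$ and write $b=b^{i-1}$. Problem (3) is concave in the route flows. A feasible flow $f$ therefore equals $f^i(a)$ if, and only if, the link lengths $\theta_e=L_e'(b_e+f_e)$ satisfy
$$\sum_{e\in R}\theta_e\ge a\ \text{ for every route }R,\ \text{ with equality if }f_e>0\text{ for all }e\in R. \tag{9}$$
Denote these lengths by $\theta_e(a)$, and define
$$B_e(\theta)=\Phi_e(\theta)-b_e\theta+L_e(b_e).$$
For $f=f^i(a)$, identity (2) gives $B_e(\theta_e)=\theta_ef_e-[L_e(b_e+f_e)-L_e(b_e)]$, while (9) gives $\sum_e\theta_ef_e=a|f|$. Thus
$$\sum_{e\in G_i}B_e(\theta_e(a))=\Psi_i(a). \tag{10}$$

We say that a policy has property $(\mathrm C_i)$ if
$$M^{\le i}_e(t,t+\theta)\gtrsim b^i_e\theta-L_e(b^i_e)\quad\text{for all }e\in E,\ \theta\ge L'_e(b^i_e).$$
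Every policy has property $(\mathrm C_0)$, since both sides are then zero.

**Lemma 2** (Residual Capacity). *If $\pi$ has property $(\mathrm C_{i-1})$, then:*

1. *$M^i_e(t,t+\theta)\lesssim B_e(\theta)$ for all $e$ and all $\theta\ge L'_e(b_e)$;*
2. *$F^i_\pi(t,a)\lesssim\Psi_i(a)$ for all $a\ge0$;*
3. *if also $F^i_\pi(t,a_i)\gtrsim\gamma_i$, then $\pi$ has property $(\mathrm C_i)$.*

*Proof:* See Appendix G. ∎

**Lemma 3** (Plans from Flows). *For each $i\le k$, let $\mathcal A_i$ be a single point of $[0,a_i]$ or, if class $i$ is nested, possibly the whole interval. Suppose that $a_i\in\mathcal A_i$ for $i<k$. Then there is a plan with $F^i_\nu(a)\ge\Psi_i(a)$ for all $i\le k$ and $a\in\mathcal A_i$.*

*Proof:* See Appendix H. ∎

**1) Sufficiency.** Put $F^i_*=\min\{\gamma_i,\Psi_i\}$. Let $\Gamma^k$ be the set of policies with $F^i_\pi(t,a)\gtrsim F^i_*(a)$ for all $i\le k$ and all $a$. Repeated use of Lemma 2 shows that members of $\Gamma^{k-1}$ have property $(\mathrm C_{k-1})$. Since $F^k_\pi\le J_k/n$, it follows that
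$$F^k_\pi(t,a)\lesssim F^k_*(a)\quad\text{for all }\pi\in\Gamma^{k-1}. \tag{11}$$
In particular, the relations defining $\Gamma^k$ hold with $\approx$.

We show by induction that $\Pi^k=\Gamma^k\ne\emptyset$ when classes $1,\dots,k$ are nested. The case $k=0$ is trivial. For the induction step, apply Lemma 3 with $\mathcal A_i=[0,a_i]$ for all $i\le k$. Theorem 1 then gives an L-EDF policy $P\in\Gamma^k$ with the stated maximum ages.

This policy belongs to $\Gamma^{k-1}=\Pi^{k-1}$, and it attains the bound (11) for every $a$. A member of $\Pi^{k-1}$ therefore lies in $\Pi^k$ exactly when it also attains this bound. Hence $\Pi^k=\Gamma^k$.

**2) Necessity.** Let $i$ be the first class that is not nested. The sets $\Pi^k$ decrease with $k$, so it suffices to show that $\Pi^i$ is empty. Choose $a<a'\le a_i$ and a link $e_0$ with $f^i_{e_0}(a)>f^i_{e_0}(a')$. Then $\theta_{e_0}(a)>\theta_{e_0}(a')$.

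Suppose that $\pi\in\Pi^i$. For each $c\in\{a,a'\}$, apply Lemma 3 with $\mathcal A_i=\{c\}$ and full intervals for the higher classes. Theorem 1 gives a policy in $\Gamma^{i-1}=\Pi^{i-1}$ whose class-$i$ profile at $c$ is $\gtrsim\Psi_i(c)$. By Definition 3, $F^i_\pi(t,c)\gtrsim\Psi_i(c)$ for both values of $c$.

Take the plan associated with $\pi$ in Part 2 of Appendix A, and delete from $\nu_i$ the trips with $w>a'$. Since $\pi$ has property $(\mathrm C_{i-1})$, Lemma 2 and (8) give
$$H^i_e(\theta)\le B_e(\theta)\quad\text{for }\theta\ge L'_e(b_e). \tag{12}$$
By (9), every trip satisfies $(c-w)^+\le\sum_{e\in R}(\theta_e(c)-w_e)^+$. Using (10), we get for $c\in\{a,a'\}$
$$\Psi_i(c)\le\int(c-w)^+d\nu_i\le\sum_{e\in G_i}H^i_e(\theta_e(c))\le\sum_{e\in G_i}B_e(\theta_e(c))=\Psi_i(c).$$
All these inequalities are equalities. In particular, $H^i_{e_0}=B_{e_0}$ at both $\theta_{e_0}(a')$ and $\theta_{e_0}(a)$.

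Equality for $c=a'$ also means that $\nu_i$-almost every trip satisfies
$$\sum_{e\in R}(\theta_e(a')-w_e)^+=a'-w\le\sum_{e\in R}(\theta_e(a')-w_e).$$
This forces $w_e\le\theta_e(a')$ for all $e\in R$. Hence $H^i_{e_0}$ is affine on $[\theta_{e_0}(a'),\infty)$. But $B_{e_0}$ is strictly convex there, so $H^i_{e_0}>B_{e_0}$ strictly between the two points where they agree. This contradicts (12). ∎

## Appendix C: Proof of Theorem 3

**1) Sufficiency.** By Theorem 2, it is enough to show that the maximizer of (3) is non-decreasing in $a$ on a series-parallel network. This kind of monotonicity is known [16], [17]; we include a proof by induction on the network.

The claim is clear for one link. For a parallel composition, the problem separates into its two parts.

For a series composition, take $a<a'$. We may assume that the maximizer at $a$ is non-zero, and then so is the one at $a'$. Let $z$ and $z'$ be the distances from the source to the junction under the lengths $\theta_e(a)$ and $\theta_e(a')$. By (9), the maximizer at $a$ consists of the maximizers of the two parts at $z$ and $a-z$. The same holds at $a'$ with $z'$ and $a'-z'$.

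At least one of $z\le z'$ and $a-z\le a'-z'$ holds. On the corresponding part, the flow does not decrease, so the flow value does not decrease. On the other part, the two flows are comparable by induction. A decrease there would lower the value, because every non-zero flow of an acyclic network has positive value. This proves the claim.

**2) Necessity.** A two-terminal network that is not series-parallel contains a subdivision of the Wheatstone graph, whose links are $v_1v_2$, $v_2v_3$, $v_3v_4$, $v_1v_3$ and $v_2v_4$ [20], [21].

Consider this graph first, with zero background load. Give the first three links $(\ell,\mu)=(1,1)$, so that $L'(x)=(1-x)^{-2}$. Give the last two $(\ell,\mu)=(5,2)$, so that $L'(x)=10(2-x)^{-2}$. The following flows satisfy (9).

- Send $1/11$ along $v_1v_2v_3v_4$. This route has length $3.63$, and the other two have length $3.71$. The flow is optimal at $a=3.63$.
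- Send $1/2$ along each of $v_1v_2v_4$ and $v_1v_3v_4$. These routes have length $76/9$, and the third has length $9$. The flow is optimal at $a=76/9$, where the value of (3) is $28/9$.

The load of the bridge $v_2v_3$ thus falls from $1/11$ to $0$.

Now suppose that $G_i$ is not series-parallel, and fix a Wheatstone subdivision in it. On each subdivided link, keep the same $\mu$ and split $\ell$ among the pieces. This preserves the total cost.

Join $s_i$ to $v_1$ and $v_4$ to $d_i$ by paths of $G_i$, which may be empty. By acyclicity, they meet the subdivision only at $v_1$ and $v_4$. Give their links $(\ell,\mu)=(1,2)$. They add to all three route lengths a common amount that is non-decreasing in $|f|$. The two flows above are therefore optimal within this subgraph at some values $c<c'$.

Give every other link of $G$ the parameters $(\ell,\mu)=(c',1)$. Any route using such a link has length at least $c'$. The two flows then satisfy (9) in all of $G_i$, with zero background load.

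Choose $\gamma_i$ at least as large as the resulting value of (3) at $c'$. By convexity, background load can only lower that value. Hence $a_i\ge c'$ whatever the higher classes are.

Finally, let $\gamma_k\to0$ for all $k<i$. Each term of (10) for class $k$ at $a_k$ satisfies
$$\gamma_k\ge B_e(\theta_e)=\int_0^{f_e}\big[L'_e(b_e+f_e)-L'_e(b_e+x)\big]dx\ge\frac{\ell_ef_e^2}{\mu_e^2},$$
because $L_e''\ge2\ell_e/\mu_e^2$. Hence $b^{i-1}\to0$.

The maximizers $f^i(c)$ and $f^i(c')$ then converge to the two flows above. Indeed, used links have length at most $c'$, so their loads stay away from $\mu_e$. Every limit point thus satisfies (9), whose solution is unique. For small enough $\gamma_1,\dots,\gamma_{i-1}$, the bridge load still decreases, and class $i$ is not nested. By Theorem 2, $\Pi^I$ is empty. ∎

## Appendix D: Proofs of the Corollaries

**Corollary 1.** For achievability, use Lemma 3 with $\mathcal A_i=\{a_i\}$ for all $i$, followed by Theorem 1.

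For the converse, let $k<i$ and $\varepsilon>0$. Markov's inequality gives $F^k_\pi(t,a_k+\varepsilon)\gtrsim\gamma_k$. A stream of age at most $a_k+\varepsilon$ at time $t+\varepsilon$ had age at most $a_k$ at time $t$, unless it received a packet in between. The expected number of deliveries in that interval is at most $n\varepsilon\sum_e\mu_e$. Letting $\varepsilon\to0$ gives $F^k_\pi(t,a_k)\gtrsim\gamma_k$.

Repeated use of Lemma 2 now gives $F^i_\pi(t,a)\lesssim\Psi_i(a)<\gamma_i$ for $a<a_i$. On the event $\Delta^{i,[1]}_\pi(t)\le a$, we have $F^i_\pi(t,a)\ge\gamma_i$. The time-averaged probability of this event therefore tends to zero. Letting $a\uparrow a_i$ completes the proof. ∎

**Corollary 2.** For the maximum age, combine (11) with the last argument and $\Delta_P^{i,[1]}(t)\lesssim a_i$. The threshold case is Definition 3. In the third case, symmetry, monotonicity and the Lipschitz bound give
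$$p_t(\boldsymbol\Delta^i_P)-p_t(\boldsymbol\Delta^i_\pi)\le\frac C{J_i}\sum_j\big(\Delta_P^{i,[j]}-\Delta_\pi^{i,[j]}\big)^+=\frac{Cn}{J_i}\int_0^\infty\big(F^i_\pi(t,a)-F^i_P(t,a)\big)^+da .$$
The integrand is at most $J_i/n$. The integral over $[0,a_i]$ is $\lesssim0$ by Definition 3, the reverse Fatou lemma and bounded convergence. The rest is at most $(J_i/n)(\Delta^{i,[1]}_P(t)-a_i)^+\lesssim0$. ∎

**Corollary 3.** The network is one link with $\ell=1$, so all classes are nested. Suppose that $b^{i-1}=\mu(1-1/r_{i-1})$, which holds for $i=1$. Then $L'(b^{i-1})=r_{i-1}^2/\mu$ and $L(b^{i-1})=r_{i-1}-1$.

By (9) and (10), $\Psi_i$ vanishes up to $r_{i-1}^2/\mu$. For $r\ge r_{i-1}$,
$$\Psi_i(r^2/\mu)=(r-1)^2-\Big(1-\frac1{r_{i-1}}\Big)r^2+r_{i-1}-1=\frac{(r-r_{i-1})^2}{r_{i-1}} .$$
Hence $a_i=r_i^2/\mu$ and $b^i=\mu(1-1/r_i)$, which continues the induction.

The maximum age follows from Theorem 2 and Corollary 1. The average age equals $\int_0^\infty(1-nF^i_P(t,a)/J_i)\,da$. Splitting at $a_i$ as in the previous proof, its limit is
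$$\int_0^{a_i}\Big(1-\frac{\Psi_i(a)}{\gamma_i}\Big)da=\frac1{\mu\gamma_i}\int_0^{\gamma_i}\big(r_{i-1}+\sqrt{r_{i-1}x}\big)^2dx,$$
which is the stated expression.

For equal classes, $r_i\to\infty$ and $r_i/r_{i-1}\to1$. Thus $\sqrt{r_i}-\sqrt{r_{i-1}}\to\sqrt\gamma/2$, and so $r_i^2\sim\gamma^2i^4/16$. ∎

## Appendix E: Proof of Proposition 1

For $s\in\{1,2,3\}$ and $t>s$, let $Y(s,t)$ be the number of streams that have delivered, by time $t$, a packet generated at or after $s$. Let $N$ be the quantity of Lemma 1 for the two hops. Every policy has $Y(s,t)\le\min\{2,N(s,t)\}$. For each $s$, equality is attained by forwarding only the two packets generated at $s$.

The quantity $2-Y(s,t)$ is a symmetric non-decreasing function of the ages at time $t$. An optimal policy must therefore attain equality almost surely, for all three values of $s$ and all rational $t>s$.

Write $\mathsf x$ and $\mathsf y$ for rings of the first and second hops. Consider the event that the rings in $(1,2)$ are exactly $\mathsf{xy}$ and that the first ring in $(2,3)$ is $\mathsf x$. The first two rings must deliver a packet, say of stream $j_1$. The packet carried by the second $\mathsf x$ is chosen before the later rings are known. Two continuations each have positive conditional probability.

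*Case 1:* The next ring is $\mathsf y$, before time 3. Just after it, $Y(2,t)=1$ and $Y(1,t)=2$. So the second $\mathsf x$ carried a packet generated at time 2, of a stream $j_2\ne j_1$.

*Case 2:* The next rings are $\mathsf{xyy}$, all in $(3,4)$. After the first of these $\mathsf y$ rings, $Y(3,t)=1$ and $Y(1,t)=2$. So the third $\mathsf x$ carried a packet of a stream $j_3\ne j_1$. After the second, $Y(2,t)=2$, so $j_2\neq j_3$. There are only two streams, and hence $j_2=j_1$.

No causal choice satisfies both requirements. ∎

## Appendix F: Proof of Lemma 1

*Part 1.* Fix $t_0\le\dots\le t_m$, and let a packet use the rings $\sigma_1<\dots<\sigma_m$ in $(s,t]$. The first $h$ with $\sigma_h\le t_h$ satisfies $\sigma_h\in(t_{h-1},t_h]$. Each ring carries one packet, so the number of packets is at most $\sum_hC_h(t_{h-1},t_h)$.

*Part 2.* Let $D_h$ count the departures of these packets from hop $h$, with $D_0=A$. For every $s\le t$,
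$$D_h(t)\le D_{h-1}(s)+C_h(s,t).$$
Equality holds for $s=t$ if the hop holds none of the packets at time $t$. Otherwise, it holds for $s$ just before the start of their current busy period at that hop. Iterating the resulting minimum over $h$ gives the formula.

*Part 3.* By the same recursion, $N_e(0,t)$ counts the departures from an initially empty chain with an unlimited supply at its first hop. For $m$ unit-rate exponential servers and any $x>0$, the time of departure number $\lfloor xm\rfloor$, divided by $m$, converges almost surely to $(1+\sqrt x)^2$ [11], [12].

In our units, this departure time converges to $\ell_e(1+\sqrt x)^2/\mu_e$. Inverting and using stationarity gives $N_e(s,t)/n\to\Phi_e(t-s)$ in probability. The convergence is uniform on bounded sets, because $N_e$ is monotone in each argument and $\Phi_e$ is continuous.

Finally, $N_e(0,\theta)/n\le C_1(0,\theta)/n$, and the right side has bounded second moments. This gives convergence in $L^1$. ∎

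## Appendix G: Proof of Lemma 2

*Part 1.* Subtract property $(\mathrm C_{i-1})$ from (4).

*Part 2.* Write $\theta_e=\theta_e(a)$, and let $z_v$ be the distance from $s_i$ to $v$ in $G_i$ under these lengths. Then $z_v\le z_u+\theta_e$ for $e=(u,v)$, and $z_{d_i}\ge a$ by (9).

For $t>0$, a stream of age at most $a$ at time $t+a$ has a packet with $\tau(s_i)\ge t$ and $\tau(d_i)\le t+z_{d_i}$. Let $v$ be the first node after $s_i$ on its route with $\tau(v)\le t+z_v$, and let $e=(u,v)$ be the link by which it reaches $v$. Then $\tau(u)\ge t+z_u$ and $\tau(v)\le t+z_u+\theta_e$. Therefore,
$$F^i_\pi(t+a,a)\le\sum_{e=(u,v)\in G_i}M^i_e(t+z_u,\;t+z_u+\theta_e). \tag{13}$$
Part 1 and (10) give the claim.

*Part 3.* For $e\notin G_i$, we have $b^i_e=b^{i-1}_e$, and the required bound follows from $(\mathrm C_{i-1})$.

For the other links, take $a=a_i$ in (13). The left side is $\gtrsim\gamma_i=\sum_eB_e(\theta_e)$, while each term on the right is $\lesssim B_e(\theta_e)$. Every term must therefore attain its bound: $M^i_e(t,t+\theta_e)\gtrsim B_e(\theta_e)$. Adding $(\mathrm C_{i-1})$ and writing $M=M^{\le i}_e$, we obtain
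$$M(t,t+\theta_e)\gtrsim\Phi_e(\theta_e),\qquad\theta_e=L'_e(b^i_e). \tag{14}$$
By (2), this is the required bound at $\theta=\theta_e$.

Now let $\theta>\theta_e$. Choose an integer $k$ with $h=(\theta-\theta_e)/k\le\theta_e$. Then
$$M(t,t+\theta)\ge M(t,t+\theta_e)+\sum_{r=1}^k\Big[M(t+rh,\,t+rh+\theta_e)-M(t+rh,\,t+rh+\theta_e-h)\Big].$$
Indeed, the $r$-th bracket counts the packets with $\tau(u)\ge t+rh$ and
$$\tau(v)\in\big(t+\theta_e+(r-1)h,\ t+\theta_e+rh\big].$$
The terms on the right thus count disjoint sets of packets, all of which are counted on the left.

Applying (14) to the positive terms and (4) to the negative ones gives
$$M(t,t+\theta)\gtrsim\Phi_e(\theta_e)+k\big[\Phi_e(\theta_e)-\Phi_e(\theta_e-h)\big].$$
As $k\to\infty$, the right side tends to $\Phi_e(\theta_e)+(\theta-\theta_e)\Phi_e'(\theta_e)$. By (2), this equals $b^i_e\theta-L_e(b^i_e)$, which proves $(\mathrm C_i)$. ∎

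## Appendix H: Proof of Lemma 3

Fix an integer $K$. If $\mathcal A_i$ is an interval, replace it by the grid $\{ja_i2^{-K}:1\le j\le2^K\}$. If it is a point, use that point as the grid. Starting from the zero flow, the successive increments of $f^i$ along the grid are non-negative, so they are flows.

Decompose each increment into routes $R_q$ with rates $\rho_q>0$. List these routes by class, and within each class in the order of the grid. Let $y^q$ be the total load of the first $q$ entries. Since $a_i\in\mathcal A_i$ for $i<k$, the entries of each class $i$ begin at load $b^{i-1}$.

Give entry $q$ the delays
$$w_{q,e}=\frac{L_e(y^q_e)-L_e(y^{q-1}_e)}{\rho_q},\qquad e\in R_q,$$
and let $\nu$ place mass $\rho_q$ on this trip. Classes after $k$ receive the zero measure.

On a fixed link, these delays are slopes of consecutive chords of the convex function $L_e$, so they increase with $q$. The positive terms of $\sum_q\rho_q(\theta-w_{q,e})^+$ therefore form an initial segment of the entries using $e$. Their sum telescopes to $\theta y-L_e(y)$ for some load $y$, which is at most $\Phi_e(\theta)$ by (2). Hence $\nu$ is a plan.

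Let $c$ be a grid point of class $i$. Summing only over the entries that make up $f^i(c)$ gives
$$\int(c-w)^+d\nu_i\ge c|f^i(c)|-\sum_e\big[L_e(b_e^{i-1}+f^i_e(c))-L_e(b^{i-1}_e)\big]=\Psi_i(c).$$

The total masses and the final link loads do not depend on $K$, and each delay is at most $L'_e$ evaluated at the final load. These plans therefore have bounded mass and a common compact support, so a subsequence converges weakly as $K\to\infty$.

The limit satisfies (1). It also satisfies the last inequality at every grid point, and hence on all of $\mathcal A_i$ by continuity. Since $\Psi_i\le\gamma_i$ on $\mathcal A_i$, the lemma follows. ∎
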